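# Diffusion Approximation of a Nonparametric Autoregression with Non-Gaussian Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Euler scheme with step $1/n$ for a diffusion with noise level $\epsilon\le1$ and unknown Lipschitz drift, when the innovations are not normal. The innovations are assumed to have finite variance, a root density with two square integrable derivatives, and a score with more than four moments. We show that the scheme is approximated in Le Cam's sense by a diffusion driven by two Brownian motions, one of which is observed. The approximation holds over the whole Lipschitz class if and only if $n\epsilon^{4/3}\to\infty$, and this threshold is the same for every non-normal density satisfying the assumptions. On the whole class, a scalar diffusion with the same drift is not asymptotically equivalent at any noise level. If $\epsilon\to0$ and the drift at the starting point is bounded away from zero, a scalar diffusion is recovered under the same threshold, with a noise level determined by the Fisher information. This answers, for such densities, a question of Milstein and Nussbaum.

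*Key words and phrases.* Deficiency distance, nearly nonstationary autoregression, small diffusion, equivariant randomization, dyadic coupling.

## 1 Introduction

Let $f$ be an unknown function in a subset $\Sigma$ of

$$\Sigma_M=\{f:\ |f(x)-f(x')|\le M|x-x'|\text{ for all }x,x'\in\mathbb R,\ |f(0)|\le M\}.$$

Write $\mathbb S_\epsilon$ for the experiment of observing the diffusion

$$dy(t)=f(y(t))\,dt+\epsilon\,dW(t),\qquad t\in[0,1],\quad y(0)=0. \tag{1}$$

Write $\mathbb A_{n,\epsilon}$ for the experiment of observing the autoregression

$$y_{i+1}=y_i+n^{-1}f(y_i)+\epsilon n^{-1/2}\xi_i,\qquad i=1,\dots,n,\quad y_1=0, \tag{2}$$

where the $\xi_i$ are i.i.d. with a known density $p$, mean zero and variance one. Milstein and Nussbaum (1998) proved that for normal $p$ these experiments are asymptotically equivalent when $\epsilon\to0$ and $\epsilon n\to\infty$. In Remark 3 of the 1996 preprint of their paper they asked whether normality can be dropped.

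Their theorem has since been extended to a non-constant scalar diffusion coefficient by Genon-Catalot and Larédo (2014) and Mariucci (2016). Dalalyan and Reiß (2007) treated multidimensional ergodic diffusions. All these results concern Gaussian schemes.

For non-Gaussian noise there are three related lines of work.

- Grama and Nussbaum (2002a) obtained Gaussian approximations for regression, and Grama and Neumann (2006) proved local equivalence of stationary autoregression and regression. Model (2) is nearly nonstationary and is not covered.
- Konakov, Mammen and Woerner (2014) approximated a non-Gaussian Markov chain by its diffusion limit when only a sparse subsample is observed; see also Konakov, Kucher and Mammen (2026). Subsampling discards the extra information carried by the shape of $p$.
- For linear $f$, the local limit of the fully observed chain involves two correlated Brownian motions. They come from the partial sums of the innovations and of their scores (Jeganathan (1995), Jansson (2008), Zhou, van den Akker and Werker (2019)).

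We prove a global nonparametric result for the fully observed chain, and find the exact condition on the step size. The form of the approximating model is suggested by the parametric limit just mentioned. Let $s=-p'/p$ be the score, set to zero where $p=0$, and let $\xi$ have density $p$. We assume throughout:

**(R)** $E\xi=0$ and $E\xi^2=1$; the function $q=\sqrt p$ belongs to the Sobolev space $W^{2,2}(\mathbb R)$; and $E|s(\xi)|^r<\infty$ for some $r>4$.

After standardization, (R) holds for the logistic and Gumbel densities, finite normal mixtures, Student densities with more than two degrees of freedom, and gamma densities with shape above four. It fails for the Laplace density.

Under (R) we have $Es(\xi)=0$ and $E\xi s(\xi)=1$. Hence the Fisher information $I=Es^2(\xi)$ is at least 1, with equality only for normal $p$. Put

$$\sigma=I^{-1/2},\qquad \rho=(1-I^{-1})^{1/2}.$$

Let $\mathbb D_\epsilon$ be the experiment of observing the *pair* $(y,B)$, where

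$$dy(t)=f(y(t))\,dt+\epsilon\sigma\,dW(t)+\epsilon\rho\,dB(t),\qquad t\in[0,1],\quad y(0)=0, \tag{3}$$

and $W,B$ are independent Brownian motions. The process $y$ alone has the law (1). Observing $B$ reduces the effective noise level to $\epsilon\sigma$. For normal $p$ we have $\rho=0$, and $\mathbb D_\epsilon$ is equivalent to $\mathbb S_\epsilon$.

We use the following notions (see Le Cam and Yang (1990)). Put $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The deficiency of an experiment $(P_f)$ with respect to $(Q_f)$ is $\inf_\Phi\sup_{f\in\Sigma}\|\Phi P_f-Q_f\|_{TV}$, the infimum being over Markov kernels. Le Cam's distance $\Delta\le1$ is the larger of the two deficiencies, and asymptotic equivalence means $\Delta\to0$. For a utility with values in $[0,b]$, the Bayes values in two experiments differ by at most $b\Delta$.

Constants $c,C>0$ may change from line to line. Unless indicated otherwise they depend only on $p,r,M$. We write $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable.

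## 2 Methodology and Main Result

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\mathrm{KL}$ denote relative entropy, so that $\|P-Q\|_{TV}^2\le H^2\le\mathrm{KL}$. We need three standard inequalities.

First, let $P,Q$ be laws of a finite sequence, and let $P_k,Q_k$ be the conditional laws of its $k$-th term given the past. Then

$$\|P-Q\|_{TV}^2\le C\,E_P\sum_kH^2(P_k,Q_k) \tag{4}$$

with an absolute constant. This is the discrete time case of the Hellinger process bound (Jacod and Shiryaev (1987), Theorem V.4.21), which is also the tool of Milstein and Nussbaum. Second,

$$H^2\big(p(\cdot-a),p(\cdot-a')\big)\le I(a-a')^2/4, \tag{5}$$

and the same bound holds for $N(a,\sigma^2)$ and $N(a',\sigma^2)$. Third, if $W$ is a Brownian motion and $\mu$ is progressively measurable, in the same filtration, then

$$\mathrm{KL}\Big(\mathcal L\big(W+\textstyle\int_0^\cdot\mu\,dt\big),\mathcal L(W)\Big)\le\frac12E\int_0^1\mu^2\,dt. \tag{6}$$

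This is Föllmer's entropy bound; see Lehec (2013), Proposition 1.

**Theorem 1.** *Assume (R). Let $n\to\infty$ and $\epsilon=\epsilon_n\in(0,1]$.*

(i) *If $\Sigma\subset\Sigma_M$ and $n\epsilon^{4/3}\to\infty$, then $\Delta(\mathbb A_{n,\epsilon},\mathbb D_\epsilon)\to0$. If $\Sigma\subset\Sigma_M$ and $E|\xi|^r<\infty$, then for all $n$ and $\epsilon\le1$*

$$\Delta(\mathbb A_{n,\epsilon},\mathbb D_\epsilon)\le C\big((n\epsilon^{4/3})^{-1/2}+n^{-1/6}\big). \tag{7}$$

(ii) *Let $p$ be non-normal, and let $\Sigma\subset\Sigma_M$ contain all $f\in\Sigma_M$ with $f(0)=M$. If $n\epsilon^{4/3}$ does not tend to infinity, then $\Delta(\mathbb A_{n,\epsilon},\mathbb D_\epsilon)$ does not tend to zero. If $n\epsilon^{4/3}\to0$, then $\Delta(\mathbb A_{n,\epsilon},\mathbb D_\epsilon)\to1$.*

*In particular, for non-normal $p$ and $\Sigma=\Sigma_M$, asymptotic equivalence holds if and only if $n\epsilon^{4/3}\to\infty$.*

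REMARK 1. The parameter space is the one used by Milstein and Nussbaum. No localization, stationarity or positivity of $f$ is required, and $\epsilon$ may be fixed. The calibration $n=\epsilon^{-2}$ of nearly critical autoregression is covered, and there (7) gives $O(n^{-1/6})$. We do not claim that the order in (7) is optimal.

REMARK 2. For normal $p$ the weaker condition $\epsilon n\to\infty$ suffices, by the theorem of Milstein and Nussbaum. Part (ii) shows that within (R) the normal density is the only one for which it does. Neither symmetry nor the matching of finitely many normal moments lowers the threshold. The obstruction is the fluctuation of the observed information $s'(\xi)$, which is related to the statistical curvature of Efron (1975).

The proof cuts the sample into blocks. Each block is transformed by a kernel that commutes with translations, so the level of the drift need not be estimated beforehand. The kernel also keeps the position of the chain nearly unchanged, which is essential because the drift depends on that position.

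We begin by normalizing. Put

$$x_i=\frac{\sqrt n}{\epsilon}(y_{i+1}-y_i),\qquad b(x)=\frac{f(\epsilon x/\sqrt n)}{\epsilon\sqrt n}.$$

Then $b$ has Lipschitz constant $M/n$, $|b(0)|\le M/(\epsilon\sqrt n)$, and (2) becomes

$$x_i=b(X_i)+\xi_i,\qquad X_i=\sum_{j<i}x_j. \tag{8}$$

Let $\mathbb G_{n,\epsilon}$ be the experiment of observing $(u_i,\zeta_i)_{i\le n}$, where

$$u_i=b(X_i)+\sigma\eta_i,\qquad X_i=\sum_{j<i}(u_j+\rho\zeta_j), \tag{9}$$

and all $\eta_i,\zeta_i$ are independent standard normal. This is the Euler scheme for (3).

**Lemma 1.** *If all $f\in\Sigma\subset\Sigma_M$ have Lipschitz constant at most $\Lambda$, then*

$$\Delta(\mathbb G_{n,\epsilon},\mathbb D_\epsilon)\le C\Lambda\big((\epsilon n)^{-1}+n^{-1/2}\big).$$

For $\theta\in\mathbb R^m$, let $P_\theta$ be the law of $x=(\theta_i+\xi_i)_{i\le m}$. Let $Q_\theta$ be the law of $(u,\zeta)=(\theta_i+\sigma\eta_i,\zeta_i)_{i\le m}$. Put

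$$\Theta_m=\{\theta\in\mathbb R^m:\ |\theta_{i+1}-\theta_i|\le m^{-3/2}\text{ for all }i<m\}.$$

Call a function $\chi$ *admissible* if $E\chi(\xi)=0$, $E\chi(\xi)s(\xi)=1$, and one of the following holds:

- $\chi$ is bounded and has two bounded continuous derivatives;
- $\chi(x)=x$ and $E|\xi|^r<\infty$.

Put $\gamma=\|\chi(\xi)-\xi\|_2$ and $\rho_\chi=\|\chi(\xi)-s(\xi)/I\|_2$. Since $\rho=\|\xi-s(\xi)/I\|_2$, we have $|\rho_\chi-\rho|\le\gamma$.

Admissible functions with arbitrarily small $\gamma$ exist. To obtain them, approximate the identity in $L^2(p)$ by smooth functions of compact support, center them, and divide by $E\chi(\xi)s(\xi)$, which tends to 1.

**Lemma 2.** *Let $\chi$ be admissible and $m\ge4$. There are a statistic $S:\mathbb R^m\to\mathbb R$, a Markov kernel $\Phi$ from $x$ to $(u,\zeta)$, and a Markov kernel $\Phi'$ from $(u,\zeta)$ to $x$, such that for all $\theta\in\Theta_m$:*

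(a) $E_\theta\big(S(x)-\sum_i(\theta_i+\chi(\xi_i))\big)^2\le C_\chi$;

(b) $H(\Phi P_\theta,Q_\theta)+H(\Phi'Q_\theta,P_\theta)\le C_\chi m^{-1/2}$;

(c) *the input and output of either kernel always satisfy $S(x)=\sum_i(u_i+\rho_\chi\zeta_i)$.*

Both lemmas are proved in Section 4.

**Proof of Theorem 1 (i).** Fix an admissible $\chi$ and put

$$\Gamma=(n\epsilon^{4/3})^{-1/2}+n^{-1/6},\qquad K=\big\lceil(6M^2e^M/\epsilon)^{2/3}+n^{1/3}\big\rceil .$$

We show that

$$\Delta(\mathbb A_{n,\epsilon},\mathbb D_\epsilon)\le C\gamma+C_\chi\Gamma, \tag{10}$$

where $C$ does not depend on $\chi$. Letting $n\to\infty$ and then $\gamma\to0$ gives the first assertion. Taking $\chi(x)=x$ gives (7).

Note that $K/\sqrt n\le C\Gamma$. We may assume $\Gamma\le1$ and $K\le n/4$, since otherwise (10) is trivial. Divide $\{1,\dots,n\}$ into $K$ consecutive blocks of length $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$.

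*Step 1: truncation of the drift.* Put $L=K^{3/2}/(3M\sqrt n)$. Along the noiseless recursion $X^0_{i+1}=X^0_i+b(X^0_i)$, $X_1^0=0$, we have $|b(X_i^0)|\le e^M|b(0)|\le L/2$. In both (8) and (9), Gronwall's and Doob's inequalities give $E\max_i(X_i-X_i^0)^2\le Cn$. Therefore

$$P\big(\max_i|b(X_i)|>L\big)\le C/(nL^2)\le CK^{-3}.$$

Clipping $b$ at $\pm L$ thus changes both laws by at most $CK^{-3}$ in total variation. From now on $|b|\le L$.

*Step 2: freezing the noise within blocks.* For a block of length $m$ and $z\in\mathbb R$, define

$$z_1=z,\qquad z_{j+1}=z_j+b(z_j),\qquad\theta(z)=(b(z_1),\dots,b(z_m)).$$

Consecutive entries of $\theta(z)$ differ by at most $ML/n\le(2n/K)^{-3/2}$, so $\theta(z)\in\Theta_m$.

Define two auxiliary models, each starting from $\hat X_1=0$.

- In $\tilde{\mathbb A}$, block $k$ has conditional law $P_{\theta(\hat X_k)}$ given the past, and $\hat X_{k+1}-\hat X_k$ is the statistic $S$ of that block.
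- In $\tilde{\mathbb G}$, block $k$ has conditional law $Q_{\theta(\hat X_k)}$, and $\hat X_{k+1}-\hat X_k$ is the sum of $u_i+\rho_\chi\zeta_i$ over that block.

For an index $i$ in block $k$, let $z(i)$ be the corresponding point of the recursion started at $\hat X_k$. Define $X_i$ from the observations as in (8) or (9). Let $\sum'$ run over the indices of the first $k-1$ blocks, and $\sum''$ over the indices $j<i$ of block $k$. In $\tilde{\mathbb A}$,

$$X_i-z(i)={\sum}'(\xi_j-\chi(\xi_j))+{\sum}''\xi_j+\sum_{l<k}e_l,$$

where $Ee_l^2\le C_\chi$ by Lemma 2 (a). In $\tilde{\mathbb G}$,

$$X_i-z(i)=(\rho-\rho_\chi){\sum}'\zeta_j+{\sum}''(\sigma\eta_j+\rho\zeta_j).$$

In both cases $E(X_i-z(i))^2\le C(n\gamma^2+n/K)+C_\chi K^2$.

The conditional location at step $i$ is $b(X_i)$ in the original model and $b(z(i))$ in the auxiliary one. Apply (4) and (5), taking expectations in the auxiliary model. Each auxiliary model is then within total variation distance

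$$C\Big(n^{-2}\sum_iE(X_i-z(i))^2\Big)^{1/2}\le C(\gamma+K^{-1/2})+C_\chi K/\sqrt n$$

of the original one.

*Step 3: randomization.* Apply $\Phi$ independently to each block of $\tilde{\mathbb A}$. By Lemma 2 (c), $\hat X_k$ has the same value whether it is computed from the inputs or from the outputs. Hence the $k$-th output has conditional law $\Phi P_{\theta(\hat X_k)}$ given the earlier outputs.

By (4) and Lemma 2 (b), the law of the output is within $C_\chi(K\cdot K/n)^{1/2}$ of the law in $\tilde{\mathbb G}$. The same argument applies to $\Phi'$. Hence $\Delta(\tilde{\mathbb A},\tilde{\mathbb G})\le C_\chi K/\sqrt n$.

Finally $K^{-1/2}\le\Gamma$ and $(\epsilon n)^{-1}\le\Gamma^{3/2}$. Steps 1–3 and Lemma 1 now give (10). $\Box$

For the converse we use a family of signals with a product structure. For $l\ge2$ define $h\in\mathbb R^l$ by

$$h_j=a_0l^{-1/2}\sin(2\pi(j-1)/l),\qquad a_0=(16I)^{-1/2}.$$

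Consider the four vectors

$$\theta^1=(h,0),\quad\theta^2=(-h,0),\quad\theta^3=(0,h),\quad\theta^4=(0,-h)$$

in $\mathbb R^{2l}$. For $\omega\in\{1,2,3,4\}^K$ let $\theta^\omega$ be the concatenation of $\theta^{\omega_1},\dots,\theta^{\omega_K}$.

**Lemma 3.** *Let $p$ be non-normal. For all sufficiently large $l$ and all $K\ge4$, the distance $\Delta_{K,l}$ between the experiments $(P_{\theta^\omega})_\omega$ and $(Q_{\theta^\omega})_\omega$ satisfies*

$$\Delta_{K,l}\ge c\min(1,K/l)^{2/3},\qquad\Delta_{K,l}\ge1-Cl/K.$$

The proof is in Section 4.

**Proof of Theorem 1 (ii).** Passing to a subsequence, assume that $\epsilon n^{3/4}\le A_0<\infty$. Fix $\kappa>0$ and take $l=\lceil\sqrt n/\kappa\rceil$ and $K=\lfloor n/(2l)\rfloor$. Then $K/l\to\kappa^2/2$. Pad $\theta^\omega$ with zeros to length $n$.

Put $v=M/(\epsilon\sqrt n)$. Let $b_\omega$ be the piecewise linear function with

$$b_\omega((i-1)v)=v+\theta_i^\omega,\qquad i=1,\dots,n,$$

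extended as a constant on each side. The first entry of $\theta^\omega$ is zero, and consecutive entries differ by at most $Cl^{-3/2}$. The corresponding drift $f_\omega$ therefore has $f_\omega(0)=M$ and Lipschitz constant at most

$$\Lambda=C\kappa^{3/2}\epsilon n^{3/4}.$$

It belongs to $\Sigma$ if $\Lambda\le M$.

Compare (8), for $b=b_\omega$, with the regression $x_i=v+\theta_i^\omega+\xi_i$. Since $\sum_jh_j=0$, the partial sums of $\theta^\omega$ are bounded by $\sqrt l$. In the regression model we thus have $E(X_i-(i-1)v)^2\le2n$ for large $n$. As $b_\omega$ has Lipschitz constant $\Lambda/n$, (4) and (5) show that the two laws are within $C\Lambda$ in total variation.

The same argument compares (9) with the Gaussian regression. On this subfamily Lemma 1 gives $\Delta(\mathbb G_{n,\epsilon},\mathbb D_\epsilon)\to0$, because $\Lambda/(\epsilon n)=C\kappa^{3/2}n^{-1/4}$. Restricting the parameter space does not increase $\Delta$, so

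$$\Delta(\mathbb A_{n,\epsilon},\mathbb D_\epsilon)\ge\Delta_{K,l}-C\Lambda-o(1).$$

For small $\kappa$, Lemma 3 shows that the lower limit is at least $c\kappa^{4/3}-CA_0\kappa^{3/2}$. This is positive if $\kappa$ is small enough.

If $\epsilon n^{3/4}\to0$, then $\Lambda\to0$ for every $\kappa$. The lower limit is then at least $1-C/\kappa^2$, and we let $\kappa\to\infty$. $\Box$

## 3 Reduction to a Scalar Diffusion

It remains to decide when the second Brownian motion can be removed. This depends on whether the path is carried away from its starting point by the drift or only by the noise.

**Theorem 2.** *Assume (R), let $p$ be non-normal, and let $n\to\infty$.*

(i) *Suppose that $\Sigma\subset\Sigma_M$ contains the zero function and a function $x\mapsto\vartheta x$ with $\vartheta\ne0$. Then $\liminf\Delta(\mathbb A_{n,\epsilon},\mathbb S_{\epsilon'})>0$ for all positive sequences $\epsilon,\epsilon'$.*

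(ii) *Suppose that $\Sigma=\{f\in\Sigma_M:|f(0)|\ge a\}$ with $0<a\le M$, and that $\epsilon\to0$. Then $\Delta(\mathbb A_{n,\epsilon},\mathbb S_{\epsilon/\sqrt I})\to0$ if and only if $n\epsilon^{4/3}\to\infty$.*

Part (i) is essentially a consequence of the parametric limit theory cited in the introduction, and we include it to complete the picture. The proof of (ii) uses a random time change. Genon-Catalot and Larédo (2014) and Mariucci (2016) used this device to handle a non-constant diffusion coefficient.

**Proof.** (i) Restrict all experiments to the two given drifts. By linearity, their types then do not depend on the noise level. Theorem 1 with $\epsilon=1$ gives $\Delta(\mathbb A_{n,\epsilon},\mathbb S_{\epsilon'})\to\Delta(\mathbb D_1,\mathbb S_1)$ for the restricted experiments.

Under $f=0$ the process $y$ is a standard Brownian motion in both $\mathbb D_1$ and $\mathbb S_1$. By Girsanov's formula, the relative entropy between the two hypotheses is $I\vartheta^2/4$ in $\mathbb D_1$ and $\vartheta^2/4$ in $\mathbb S_1$. Binary experiments at distance zero have the same likelihood ratio distribution. Since $I>1$, the limit is positive.

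(ii) Let $\mathbb D(\beta)$ denote (3) with $\rho$ replaced by $\beta$. Then $\mathbb D(0)$ is equivalent to $\mathbb S_{\epsilon\sigma}$. By Theorem 1 it suffices to show that, for $\beta,\beta'\in\{0,\rho\}$, the deficiency of $\mathbb D(\beta)$ with respect to $\mathbb D(\beta')$ tends to zero. Constants may now depend on $a$.

*A preliminary estimator.* Let $(y,B)$ be observed in $\mathbb D(\beta)$, and put $u=y-\epsilon\beta B$. Then $du=f(y)\,dt+\epsilon\sigma\,dW$. Let $y^0$ solve the noiseless equation. The function $\varphi(t)=f(y^0(t))$ satisfies $|\varphi'|\le M|\varphi|$ almost everywhere, so $ae^{-M}\le|\varphi|\le Me^M$. Moreover $\|y(t)-y^0(t)\|_2\le C\epsilon$.

Put $t_0=\epsilon^{2/3}$. For $t<t_0$ set $\hat f(t)=a$. For $t\ge t_0$ let $\hat f(t)$ be a point of $\{|x|\ge ae^{-M}\}$ nearest to $(u(t)-u(t-t_0))/t_0$. This difference quotient is within $C(t_0+\epsilon t_0^{-1/2})$ of $\varphi(t)$ in $L^2$. Hence

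$$\|\hat f(1)-f(y(1))\|_2\le C\epsilon^{2/3},\qquad E\int_0^1(\hat f-f(y))^2\,dt\le C\epsilon^{2/3}. \tag{11}$$

*The time change.* Generate an independent Brownian motion $B'$ on $[0,2]$. Include the whole paths of $B$ and $B'$ in the initial $\sigma$-field; $W$ remains a Brownian motion. Fix $\alpha>0$. Choose a bounded process $v$, a function of $(B,B')$ not depending on $\epsilon$, with

$$\sup_{t\le1}\Big\|\int_0^tv\,dt'-\beta B(t)+\beta'B'(t)\Big\|_2\le\alpha .$$

For instance, take the clipped slopes of a fine piecewise linear interpolation of $\beta B-\beta'B'$.

On $(1,2]$ put $v=0$ and $\hat f=\hat f(1)$. Continue $u$ there by $du=\hat f(1)\,dt+\epsilon\sigma\,dW$, using newly generated Brownian increments. Define $\tau(0)=0$ and

$$\dot\tau=1+\epsilon v/\hat f,\qquad u'(\tau(t))=\int_0^t\dot\tau\hat f\,dt'+\int_0^t\sqrt{\dot\tau}\,(du-\hat f\,dt'),\qquad y'=u'+\epsilon\beta'B'.$$

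Here $|\dot\tau-1|\le C_\alpha\epsilon$, so $\tau$ is increasing for small $\epsilon$. The output is $(y',B')$ restricted to $[0,1]$. Its construction does not involve $f$.

By Lévy's characterization, $u'$ is $\epsilon\sigma$ times a Brownian motion in the time-changed filtration, plus a drift. At time $\tau(t)$ this drift equals $\hat f+(f(y)-\hat f)/\sqrt{\dot\tau}$ for $t\le1$, and $\hat f(1)$ for $t>1$. For $t\le1$ it differs from $f(y(t))$ by at most $C_\alpha\epsilon|\hat f-f(y)|$.

*The error.* For $t\le1$,

$$y'(\tau(t))-y(t)=\epsilon\Big(\int_0^tv\,dt'-\beta B(t)+\beta'B'(\tau(t))\Big)+\int_0^t(\sqrt{\dot\tau}-1)(du-\hat f\,dt').$$

By (11) and $|\tau(t)-t|\le C_\alpha\epsilon$, this has $L^2$ norm at most $\epsilon(\alpha+o(1))$, uniformly in $t$ and $f$. The expected squared difference between the drift of $u'$ and $f(y')$, integrated over $[0,\tau(1)]$, is therefore at most $\epsilon^2(C\alpha^2+o(1))$.

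Any remaining part of $[0,1]$ corresponds to $t\in[1,1+C_\alpha\epsilon]$. There $\|y'(\tau(t))-y(1)\|_2=O(\epsilon)$, so by (11) this part contributes $O(\epsilon\cdot\epsilon^{4/3})$.

Apply (6), conditionally on $B'$, to the process $(u'-\int_0^\cdot f(y')\,dt)/(\epsilon\sigma)$. Together with $B'$, this process determines $y'$ through the pathwise solution of the equation defining $\mathbb D(\beta')$. The output thus has relative entropy at most $C\alpha^2+o(1)$ with respect to its law in $\mathbb D(\beta')$, uniformly in $f$. Let $\epsilon\to0$ and then $\alpha\to0$. $\Box$

## 4 Proofs of lemmas

**Proof of Lemma 1.** This is the argument of Milstein and Nussbaum, applied conditionally on $B$. Put $t_i=(i-1)/n$. Let $\bar y$ solve (3) with the drift replaced by $f(\bar y(t_i))$ on $(t_i,t_{i+1}]$.

The pair $(\bar y,B)$ is obtained from its grid values by linear interpolation and the addition of independent bivariate Brownian bridges, whose law does not involve $f$. Observing $(\bar y,B)$ is therefore equivalent to $\mathbb G_{n,\epsilon}$. By (6),

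$$\mathrm{KL}\big(\mathcal L(y,B),\mathcal L(\bar y,B)\big)\le\frac{I\Lambda^2}{2\epsilon^2}\sum_i\int_{t_i}^{t_{i+1}}E(y(t)-y(t_i))^2\,dt.$$

Gronwall's inequality gives $Ef^2(y(t))\le C$. Hence the integrand is at most $C(n^{-2}+\epsilon^2n^{-1})$. $\Box$

The proof of Lemma 2 requires two preparations. Until the end of that proof, constants may depend on $\chi$. We write

$$\delta=m^{-1/2},\qquad\nu=r/2>2,\qquad\mathbf 1=(1,\dots,1)\in\mathbb R^m.$$

For $\theta\in\Theta_m$, let $\bar\theta$ be the mean of its entries and put $g=\theta-\bar\theta\mathbf 1$. Then $\sum g_i=0$ and $|g_i|\le\delta$, so the Euclidean norm $|g|$ is at most 1.

Let $\psi$ be $s$ clipped at $\pm1/\delta$. Since $|\psi-s|\le\delta^k|s|^{k+1}$ for every $k\ge0$,

$$\|(\psi-s)(\xi)\|_\nu\le C\delta,\qquad|E\psi(\xi)|\le C\delta^3,\qquad|E\psi s(\xi)-I|+|E\psi^2(\xi)-I|\le C\delta^2. \tag{12}$$

A statistic $T$ is *equivariant* if $T(x+t\mathbf 1)=T(x)+t$. The first preparation is a variant of Le Cam's one-step estimator.

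**Lemma 4.** *Let $(\phi,\tilde\phi)$ be either $(s/I,\psi/I)$ or $(\chi,\chi)$. There is an equivariant statistic $T_\phi$ such that for all $\theta\in\Theta_m$*

$$E_\theta\Big(m(T_\phi-\bar\theta)-\sum\phi(\xi_i)\Big)^2\le C,\qquad E_g\Big(mT_\phi-\sum\tilde\phi(x_i)\Big)^2\le C. \tag{13}$$

**Proof.** For $\chi(x)=x$ take the sample mean. In the other cases $|\tilde\phi|\le C/\delta$. Put $w(t)=(1+|t|/\delta)^3$. We first show that for all real $t$

$$\|\tilde\phi(\xi+t)-\phi(\xi)\|_2\le C\delta w(t),\qquad|E\tilde\phi(\xi+t)-t|\le C\delta^2w(t). \tag{14}$$

For $\chi$ this follows from Taylor's formula, because $E\chi'(\xi)=E\chi(\xi)s(\xi)=1$.

For the score, let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Put $q_t=q(\cdot-t)$ and $e_t=q_t-q+tq'$. By (R),

$$\|e_t\|\le Ct^2,\qquad\|q_t-q\|+\|q_t'-q'\|\le C|t|. \tag{15}$$

We have $sq=-2q'$ and $\|sq'\|^2=Es^4(\xi)/4$. Hence $\|\psi(q_t-q)\|\le C(|t|+t^2/\delta)$. Now

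$$\|\psi(\xi+t)-s(\xi)\|_2=\|\psi q_t+2q_t'\|\le\|\psi(q_t-q)\|+\|(\psi-s)q\|+2\|q_t'-q'\|,$$

$$E\psi(\xi+t)=E\psi(\xi)+tE\psi s(\xi)+2\int\psi qe_t+\int\psi(q_t-q)^2 .$$

Together with (12), (15) and the Cauchy–Schwarz inequality, these two relations give (14).

*Construction.* Put $k(x)=\tanh(x-x_0)$, with $x_0$ chosen so that $Ek(\xi)=0$. Let $\hat t$ be the unique root of $\sum k(x_i-t)=0$, and set

$$T_\phi=\frac1{2\delta}\int_{\hat t-\delta}^{\hat t+\delta}\Big(t+\frac1m\sum_i\tilde\phi(x_i-t)\Big)dt.$$

This statistic is equivariant, so we may take $\theta=g$. Put

$$F(t)=mt+\sum_i\big(\tilde\phi(x_i-t)-\phi(\xi_i)\big)=\sum_iY_i,\qquad Y_i=\tilde\phi(\xi_i+g_i-t)-\phi(\xi_i)-(g_i-t).$$

By (14), $\|Y_i\|_2\le C\delta w(t)$ and $|EY_i|\le C\delta^2w(t)$. Hence $EF^2(t)\le Cw^2(t)$. In particular $EF^2(0)\le C$, so the second bound in (13) follows from the first. By Jensen's inequality, the first follows from

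$$\frac1{2\delta}\int E\big[F^2(t)\,1\{|t-\hat t|\le\delta\}\big]\,dt\le C. \tag{16}$$

The range $|t|\le2\delta$ contributes $O(1)$ to (16).

*The range $2\delta\le|t|\le2$.* Consider $t>0$; negative $t$ is treated in the same way. On the event in (16) we have $\sum k_i\ge0$, where $k_i=k(\xi_i-t+2\delta)$. The indicator is therefore at most $\exp(\delta\sum k_i)$.

The function $z\mapsto Ek(\xi-z)$ has a continuous, strictly negative derivative, so $Ek_i\le-c(t-2\delta)$. Thus

$$E\exp\Big(\delta\sum k_i\Big)\le\exp(m\delta Ek_1+m\delta^2)\le Ce^{-ct/\delta}.$$

Under the measure tilted by $\exp(\delta\sum k_i)$ the $\xi_i$ remain independent, and each density is multiplied by a factor $1+O(\delta)$. The two bounds on $Y_i$ remain valid under this measure. So the integrand in (16) is at most $Cw^2(t)e^{-c|t|/\delta}$, and this range contributes $O(1)$.

*The range $|t|>2$.* On the event in (16) we have $|\hat t|>1$ and $|t|\le\max|\xi_j|+C$. Consequently

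$$|F(t)|\le Cm^{3/2}\sum_j(1+|\xi_j|+|\phi(\xi_j)|).$$

The event $\hat t>1$ implies $\sum k(\xi_i-1/2)\ge0$, and similarly for $\hat t<-1$. Hoeffding's inequality gives $P(|\hat t|>1\mid\xi_j)\le Ce^{-cm}$ for every $j$. This range thus contributes at most a power of $m$ times $e^{-cm}$, which proves (16). $\Box$

The second preparation uses the dyadic scheme of Komlós, Major and Tusnády (1975), applied to weighted sums as in Grama and Nussbaum (2002b). We condition on order statistics and estimate moments, which avoids logarithmic factors.

Let $\mathcal W_\nu$ be the Wasserstein distance of order $\nu$. We use the following theorem of Bobkov (2018): for independent centered variables $Y_i$ with $V=\sum EY_i^2>0$,

$$\mathcal W_\nu^\nu\Big(\mathcal L\big(\textstyle\sum Y_i\big),N(0,V)\Big)\le C_\nu V^{-1}\sum E|Y_i|^{\nu+2}. \tag{17}$$

**Lemma 5.** *On some probability space there are $x\sim P_0$, a standard normal vector $\eta^\circ$ in the hyperplane $\mathbf 1^\perp$, and a standard normal vector $\zeta\in\mathbb R^m$ independent of $\eta^\circ$, such that*

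$$\Big\|\sum_i\big(\chi(x_i)-s(x_i)/I\big)-\rho_\chi\sum_i\zeta_i\Big\|_\nu\le C, \tag{18}$$

$$\Big\|\sum_ig_i\big(s(x_i)-\sqrt I\,\eta_i^\circ\big)\Big\|_\nu\le C\delta\qquad\text{for all }g\in\Theta_m\cap\mathbf 1^\perp. \tag{19}$$

**Proof.** Obtain $\sum\zeta_i$ from the first sum in (18) by the quantile transform, with independent randomization at atoms. Generate the component of $\zeta$ orthogonal to $\mathbf 1$ independently. Since $\nu+2\le r$, (17) gives (18).

*The dyadic scheme.* Put $a_i=s(x_i)/\sqrt I$. Starting with $\{1,\dots,m\}$, split every interval $J$ of length $\ell\ge2$ into a left part $J_1$ of length $\ell_1=\lfloor\ell/2\rfloor$ and a right part $J_2$. The vectors

$$h_J=1_{J_1}-(\ell_1/\ell)1_J$$

form an orthogonal basis of $\mathbf 1^\perp$, and $|h_J|^2=\ell_1(\ell-\ell_1)/\ell$.

Let $\mathcal M_J$ denote the order statistics of $(x_i)_{i\in J}$, and put $D_J=\langle h_J,a\rangle$. Let $G_J\sim N(0,|h_J|^2)$ be the conditional quantile transform of $D_J$ given $\mathcal M_J$, again with independent randomization.

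Enumerate the intervals so that parents precede their children. Initially reveal $\mathcal M_{\{1,\dots,m\}}$ and $\zeta$. At the step belonging to $J$, reveal $\mathcal M_{J_1}$, $\mathcal M_{J_2}$ and the randomization used for $G_J$.

Just before this step, $(x_i)_{i\in J}$ is conditionally a uniform random permutation of $\mathcal M_J$. Therefore $G_J$ is independent of the past, and $D_J-G_J$ is a martingale difference. In particular

$$\eta^\circ=\sum_JG_Jh_J/|h_J|^2$$

is standard normal in $\mathbf 1^\perp$ and independent of $\zeta$.

*The error at one interval.* We claim that $\|D_J-G_J\|_\nu\le C$. Number the indices of $J$ as $1,\dots,\ell$. Then

$$D_J=\frac12\sum_{i\le\ell_1}(a_i-a_{i+\ell_1})+e,$$

where $e=0$ for even $\ell$, and $e=\frac12(\ell^{-1}\sum_{i\le\ell}a_i-a_\ell)$ for odd $\ell$.

Let $\mathcal P_J$ be generated by the unordered pairs $\{x_i,x_{i+\ell_1}\}$, $i\le\ell_1$, and by $x_\ell$ if $\ell$ is odd. It determines $\mathcal M_J$ and $e$. Given $\mathcal P_J$, the variable $D_J-e$ is a Rademacher sum with coefficients $d_i=|a_i-a_{i+\ell_1}|/2$. Put $V=\sum d_i^2$.

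The quantile coupling is optimal for $\mathcal W_\nu$, and $\mathcal W_\nu^\nu$ is convex in its first argument. Hence, by (17) and with $0/0=0$,

$$E|D_J-G_J|^\nu\le E\,\mathcal W_\nu^\nu\big(\mathcal L(D_J\mid\mathcal P_J),N(0,|h_J|^2)\big)\le CE\Big(|e|^\nu+\frac{\sum d_i^{\nu+2}}V+\big|\sqrt V-|h_J|\big|^\nu\Big).$$

The first term is bounded. We have $EV=\ell_1/2=|h_J|^2+O(1)$. Since $2\nu=r$, the Marcinkiewicz–Zygmund inequality gives $\|V-EV\|_\nu\le C\sqrt{\ell_1}$. This bounds the third term.

On $\{V\ge\ell_1/4\}$ the second term has expectation at most $4Ed_1^{\nu+2}$. On the complement it is at most $V^{\nu/2}\le\ell_1^{\nu/2}$, and the complement has probability at most $C\ell_1^{-\nu/2}$. The claim follows.

*Summation.* For $g\in\Theta_m\cap\mathbf 1^\perp$ we have $\langle g,a-\eta^\circ\rangle=\sum_Jc_J(D_J-G_J)$. Here $c_J$ is the mean of $g$ over $J_1$ minus its mean over $J_2$, so $|c_J|\le|J|m^{-3/2}$. Also $\sum_J|J|^2\le Cm^2$. By Burkholder's and Minkowski's inequalities,

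$$\|\langle g,a-\eta^\circ\rangle\|_\nu^2\le C\sum_Jc_J^2\,\|D_J-G_J\|_\nu^2\le C/m.\qquad\Box$$

**Proof of Lemma 2.** Take $T=T_{s/I}$ and $S=mT_\chi$ from Lemma 4. Then (a) is the first bound in (13).

*Step 1: separating the location.* Put $R=x-\bar x\mathbf 1$. The map $x\mapsto(R,T)$ is a bijection, and we use $(R,T)$ as coordinates. The law of $R$ under $P_\theta$ depends only on $g$; call it $\lambda_g$. Put $N_\theta=N(\bar\theta,1/(mI))$.

By equivariance, changing $T$ with $R$ fixed translates $x$ along $\mathbf 1$. The conditional density of $T$ given $R$ thus has logarithmic derivative $-\sum s(x_i-\theta_i)$, and its square root is continuously differentiable.

The logarithmic Sobolev inequality of Gross (1975) states that

$$\mathrm{KL}(\mu,N)\le\frac v2\int\big((\log d\mu/dN)'\big)^2d\mu$$

for a normal law $N$ of variance $v$. Apply it conditionally on $R$ and use (13). This gives

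$$H^2(P_\theta,\lambda_g\otimes N_\theta)\le\frac1{2mI}E_\theta\Big(\sum s(\xi_i)-mI(T-\bar\theta)\Big)^2\le C\delta^2. \tag{20}$$

On the Gaussian side use the coordinates $R'=(u-\bar u\mathbf 1,\zeta)$ and $T'=\bar u$. Then $Q_\theta=\lambda_g'\otimes N_\theta$ exactly, where $\lambda'_g$ is the law of $R'$.

*Step 2: coupling the residuals.* Let $\Pi$ be the joint law of $x$ and $R'=(\sigma\eta^\circ,\zeta)$ in Lemma 5. Define

$$\Pi_g=P_g(dx)\,\Pi(dR'\mid x),\qquad\Pi_g'=\lambda_g'(dR')\,\Pi(dx\mid R').$$

Then $\Pi'_g=e^{A'}\Pi$, where $A'=\sqrt I\langle g,\eta^\circ\rangle-I|g|^2/2$. We show that

$$H(\Pi_g,\Pi_g')\le C\delta. \tag{21}$$

For $|t|\le\delta$ we have $|t\psi|\le1$. By (12), $Ee^{t\psi(\xi)}=1+It^2/2+O(\delta^3)$. The density $p_t^*=pe^{t\psi}/Ee^{t\psi(\xi)}$ therefore satisfies

$$\sqrt{p_t^*}=q\big(1+t\psi/2+O(\delta^2(1+s^2))\big).$$

By (12) and (15), both $\sqrt{p_t^*}$ and $q_t$ are within $C\delta^2$ of $q(1+ts/2)$ in $L^2(\mathbb R)$. Put

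$$A=\sum_i\big(g_i\psi(x_i)-\log Ee^{g_i\psi(\xi)}\big)=\sum_ig_i\psi(x_i)-I|g|^2/2+O(\delta).$$

Subadditivity of $H^2$ over products gives $H^2(\Pi_g,e^A\Pi)\le Cm\delta^4=C\delta^2$.

Since $\sum g_i=0$, the terms $(\psi-s)(x_i)$ may be centered in $\sum g_i(\psi-s)(x_i)$. Burkholder's inequality and (12) bound the $L^\nu(\Pi)$ norm of this sum by $C\delta$. With (19) we obtain $\|A-A'\|_\nu\le C\delta$.

For each fixed $j>0$ we have $Ee^{jg_i\psi(\xi)}\le1+C_j\delta^2$. Hence $E_\Pi e^{jA}\le C_j$, and the same holds for the normal variable $A'$. As $\nu>2$, Hölder's inequality gives

$$H^2(e^A\Pi,e^{A'}\Pi)\le\tfrac14E_\Pi\big[(A-A')^2(e^A+e^{A'})\big]\le C\delta^2 .$$

This proves (21).

*Step 3: matching the position.* By equivariance, $Z=S/m-T$ is a function of $R$. Put $Z'=\rho_\chi\bar\zeta$, which is a function of $R'$. The identity in (c) then reads $T+Z=T'+Z'$. We show that

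$$E_{\Pi_g'}\min\big(1,m(Z-Z')^2\big)\le C\delta^2. \tag{22}$$

Let $V(x)=\sum(\chi(x_i)-\psi(x_i)/I)$. The second bound in (13) gives $E_{\Pi_g}(mZ-V)^2\le C$. For any function $0\le\varphi\le1$ one has $E_Q\varphi\le2E_P\varphi+2H^2(P,Q)$. By (21), therefore,

$$E_{\Pi_g'}\min\big(1,(mZ-V)^2/m\big)\le C\delta^2.$$

Under $\Pi$, (12) gives $\|\sum(\psi-s)(x_i)\|_\nu\le C$. Hence $\|V-mZ'\|_\nu\le C$ by (18). Hölder's inequality with the density $e^{A'}$ yields $E_{\Pi_g'}(V-mZ')^2\le C$. These two estimates imply (22).

Now let $(x,R',T)$ have law $\Pi_g'\otimes N_\theta$. Conditioning on $(x,R')$ and using (22), we find:

$$\text{replacing }T\text{ by }T\pm(Z-Z')\text{ changes this joint law by at most }C\delta\text{ in Hellinger distance.} \tag{23}$$

*Step 4: the kernels.* The kernel $\Phi$ acts on $(R,T)$ as follows.

1. Draw $T^*\sim N(0,1/(mI))$ independently, and let $x^*$ have coordinates $(R,T^*)$.
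2. Draw $R'$ from $\Pi(\cdot\mid x^*)$.
3. Return $(R',T')$ with $T'=T+Z(R)-Z'(R')$.

By (20), at a cost $C\delta$ we may suppose that the input has law $\lambda_g\otimes N_\theta$. Then $T$ is independent of $(x^*,R')$. By (20) for $\theta=g$ and by (21), the law of $(x^*,R')$ is within $C\delta$ of $\Pi_g'$. By (23), the law of the output is within $C\delta$ of $\lambda_g'\otimes N_\theta=Q_\theta$.

The kernel $\Phi'$ acts on $(R',T')$ as follows.

1. Draw $x^*$ from $\Pi(\cdot\mid R')$, and let $R$ be its residual vector.
2. Return $(R,T)$ with $T=T'+Z'(R')-Z(R)$.

Under $Q_\theta$ the triple $(x^*,R',T')$ has exactly the law $\Pi'_g\otimes N_\theta$. By (23) and (21), the law of the output is within $C\delta$ of $\lambda_g\otimes N_\theta$. By (20) it is within $C\delta$ of $P_\theta$.

This proves (b), and (c) holds by construction. $\Box$

**Proof of Lemma 3.** We first find a gap between Bayes values for $K=1$, and then amplify it. All priors are uniform.

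*Step 1: a relation among posterior probabilities.* For $K=1$ let $\pi=(\pi_1,\dots,\pi_4)$ be the posterior, and put

$$d(\pi)=\pi_1\pi_2-\pi_3\pi_4.$$

In the Gaussian experiment the likelihood ratios with respect to $Q_0$ satisfy $L_1L_2=e^{-I|h|^2}=L_3L_4$. There $d(\pi)=0$ identically. We show that in the non-Gaussian experiment

$$E|d(\pi)|\ge c\,l^{-1/2}. \tag{24}$$

Let $L_j$ be the density of the absolutely continuous part of $P_{\theta^j}$ with respect to $P_0$. Then

$$E|d(\pi)|\ge E_0\frac{|L_1L_2-L_3L_4|}{4\sum_jL_j}.$$

By (5), $E_0(\sqrt{L_j}-1)^2\le Ia_0^2/4=1/64$. So the event $\Omega_0$ that all four $L_j$ lie in $[1/4,9/4]$ has $P_0$-probability at least $3/4$.

Define

$$\ell(x,t)=\log\frac{p(x-t)p(x+t)}{p^2(x)},$$

with the value zero if one of the three density values vanishes. On $\Omega_0$ we have $L_1L_2=e^D$ and $L_3L_4=e^{D'}$, where

$$D=\sum_{j\le l}\ell(x_j,h_j),\qquad D'=\sum_{j\le l}\ell(x_{l+j},h_j).$$

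These sums are independent under $P_0$.

By (R), $s$ is locally absolutely continuous on the open set $\{p>0\}$. Therefore $t^{-2}\ell(\xi,t)\to-s'(\xi)$ almost surely as $t\to0$.

The limit is not almost surely constant. If it were, $\log p$ would be a polynomial of degree at most two on each component of $\{p>0\}$. By continuity of $p$, such a component could have no finite endpoint. Then $p$ would be normal.

Let $\mathcal Q(Y,\lambda)=\sup_zP(z\le Y\le z+\lambda)$ be the concentration function. It follows that, for some $c_1>0$ and all small $t\ne0$,

$$\mathcal Q(\ell(\xi,t),c_1t^2)\le1-c_1.$$

For large $l$, at least $l/4$ of the indices satisfy $h_j^2\ge a_0^2/(4l)$. The Kolmogorov–Rogozin inequality (Petrov (1995), Chapter 2) states that for independent $Y_j$ and $0<\lambda\le\lambda'$,

$$\mathcal Q\Big(\sum Y_j,\lambda'\Big)\le C\frac{\lambda'}\lambda\Big(\sum_j\big(1-\mathcal Q(Y_j,\lambda)\big)\Big)^{-1/2}.$$

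Take $\lambda=c_1a_0^2/(4l)$ and $\lambda'=2c_2l^{-1/2}$, with $c_2$ small and $l$ large. Then $P_0(|D-D'|\le c_2l^{-1/2})\le1/4$. On $\Omega_0$ we have $|L_1L_2-L_3L_4|\ge|D-D'|/16$ and $\sum L_j\le9$. This gives (24).

*Step 2: a decision problem.* The quadratic forms $q_0(\pi)=|\pi|^2$ and $q_\pm(\pi)=|\pi|^2\pm d(\pi)$ are positive definite. For any of them, consider the utility

$$U(j,\varpi)=\partial_jq_*(\varpi)-q_*(\varpi),$$

where the action $\varpi$ ranges over the simplex. By convexity, $\max_\varpi\sum_j\pi_jU(j,\varpi)=q_*(\pi)$.

The form $q_0$ gives a bounded decision problem with Bayes value $E|\pi|^2$. Letting the action also choose between $q_+$ and $q_-$ gives one with Bayes value $E|\pi|^2+E|d(\pi)|$. By (24), in at least one of these two problems the Bayes values of the two experiments differ by at least $cl^{-1/2}$.

Shift and rescale that utility so that $|U|\le1$, the smaller Bayes value is 0, and the larger is $\mu\ge cl^{-1/2}$.

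*Step 3: products.* For general $K$ put $z=\mu\sqrt K$. For actions $a_1,\dots,a_K$ define

$$Y=\prod_{k\le K}\big(1+K^{-1/2}U(\omega_k,a_k)\big)\ge0.$$

In each experiment the posterior of $\omega$ is a product of independent blockwise posteriors. In the experiment with the smaller value, every decision rule therefore has $EY\le1$.

In the other experiment, use the Bayes rule in each block. The variables $U_k=U(\omega_k,a_k)$ are then i.i.d. with mean $\mu$. Hence

$$EY\ge1+z,\qquad EY^4\le(1+4\mu K^{-1/2}+11K^{-1})^K\le e^{4z+11}.$$

Use the bounded utility $\min(Y,b)$ with $b^3=2e^{4z+11}/z$. Since $E(Y-b)_+\le EY^4/b^3\le z/2$, we obtain

$$\Delta_{K,l}\ge\frac z{2b}\ge c\,z^{4/3}e^{-4z/3}. \tag{25}$$

For $K\ge4$ we also have $\log Y\ge K^{-1/2}\sum U_k-1$. By Chebyshev's inequality, the event $Y\ge e^{z/2-1}$ has probability at least $1-4/z^2$ under the rule just described. By Markov's inequality, it has probability at most $e^{1-z/2}$ under every rule in the experiment with the smaller value. Thus

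$$\Delta_{K,l}\ge1-C/z^2. \tag{26}$$

Use (25) for bounded $z$ and (26) for large $z$. Since $z\ge c\sqrt{K/l}$, both assertions follow. $\Box$
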